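# Edge-Varying Filters on Piecewise Continuous Graphons: The Threshold for Exact Reachability

Claude

*Autonomous unpublished manuscript*

## I. Abstract

We ask how many shifts a graph filter needs before every linear operator is reachable on a large random graph drawn from a graphon. The filters are constrained edge-varying filters in the unweighted adjacency matrix, and their coefficients may depend on the sampled graph. The graphon is piecewise continuous, and each of its rows is below $1$ almost everywhere.

There are three contributions. First, we attach a cut margin to the graphon and the filter order. When the margin is positive, with probability exponentially close to one, every matrix is exactly a filter of that order, with row-wise coefficient and noise bounds independent of the graph size. When it is negative, a positive fraction of the dimensions is unreachable, and we compute that fraction. Second, for connected graphons with positive minimum degree and no independent set, this determines the least sufficient order, up to one shift when a margin is zero. With the same proviso, no continuous scheme that broadcasts one number per node and round delivers the whole signal to every node sooner. Third, for graphons bounded below, we find the asymptotic order at vanishing densities much larger than $\log N/\sqrt N$. On an Erdős–Rényi graph with fixed density $p\in(0,1)$, the least order is $\lfloor 1/p\rfloor+1$ with probability tending to one.

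## II. Introduction

Graph signal processing implements linear operators through exchanges between neighbouring nodes. A simple graph filter is a polynomial in the shift operator [2]. Node-varying filters [3] and edge-varying filters [4] enlarge this class by allowing the coefficients to differ across the network. In each case, the cost of a filter is its number of shifts.

Morency and Leus [1] proposed to design filters from a graphon, and to specify the target by its input-output relation in a basis that does not depend on the graph. The graphon then decides whether the target is reachable. They observed that it often is not. For instance, their simple filters on the Erdős–Rényi model cannot match a low-pass target. They suggested node- or edge-varying filters as a remedy, which raises the question of what such filters can reach on a given graphon, and at what order.

The convergence theory of [1], [5] does not answer this question. Its limit object is a compact operator, which describes only $o(N)$ of the $N$ signal dimensions. The remaining dimensions are governed by the fluctuation of the adjacency matrix about its mean. We show that this fluctuation has a limit whose reachability can be computed from cuts of the graphon.

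Our three contributions concern piecewise continuous graphons whose rows are below $1$ almost everywhere.

1. We prove a threshold for exact reachability (Theorem 2). A positive cut margin at order $K$ makes every $N\times N$ matrix reachable with bounded coefficients, however large $N$ is. A negative margin leaves a positive fraction of the dimensions unreachable. This follows from a sampling theorem for diffusions observed on a positive fraction of the nodes (Theorem 1).
2. We show that plain adjacency diffusion delivers the signal to all nodes as fast as any continuous scheme with one broadcast number per node and round (Theorem 3). This needs a connected graphon with positive minimum degree and no independent set. If a margin is exactly zero, the statement holds up to one round.
3. We determine the asymptotic order on sparser graphs, when the graphon is bounded below and the density is much larger than $\log N/\sqrt N$ (Theorem 4). No coefficient bound is claimed there.

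The graphon supplies the order and the coefficient bound. The coefficients themselves are computed from the sampled graph.

Earlier results treat other settings. Node-varying filters reach every operator under spectral conditions [3], but a parameter count shows that they need $N-1$ shifts to do so. O'Rourke and Touri [6] proved single-input controllability of dense random graphs, where the horizon is again $N$. For generic real edge weights, Sundaram and Hadjicostis [7] bounded the time needed to gather all node values and proved optimality on certain networks. Cuts in time-expanded networks [8] give natural bounds on this time, but Poljak [9] showed that time-invariant systems can fall short of time-varying ones. See [10] for a recent account of the generic problem. Our shift has no adjustable weights.

Graham, Ganesh and Piechocki [11] achieved all-to-all broadcast in boundedly many rounds on dense Erdős–Rényi graphs by adding random network coding. Chen et al. [12] bounded the least singular value of square block Krylov matrices with a Gaussian starting block, with a bound that decays with the dimension. Our bound requires a positive margin, but is independent of the dimension and allows the graphon to vanish on large sets.

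Three ideas are borrowed. The limit operator is Shlyakhtenko's operator-valued semicircular element [13]. Proposition 1 adapts the dual-system argument of Mai, Speicher and Yin [14] from matrix coefficients to coefficients that vary over the graphon. Proposition 3 uses the small-ball method of Koltchinskii and Mendelson [15].

Section III relates filtering to observation, and Section IV defines the model and the margin. Section V analyses the limit operator, which controls all but $o(N)$ signal dimensions. Section VI removes the exceptional dimensions. Section VII treats filter design, and Section VIII gives examples.

Bold letters denote vectors and matrices. Norms are Euclidean or spectral unless marked otherwise. The positive constants $c,C$ may change from line to line and never depend on $N$. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for all large $N$.

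## III. Networks, Edge-Varying Filters, and Observation

Let $\mathbf A$ be the adjacency matrix of an undirected graph on $N$ nodes. We use the shift $\mathbf S=\mathbf A/\sqrt N$. The scaling affects the size of the filter coefficients, but not which operators are reachable. A constrained edge-varying filter of order $K$ [4] is

$$\mathbf H=\sum_{k=0}^{K-1}\boldsymbol\Phi_k\mathbf S^k, \tag{1}$$

where each $\boldsymbol\Phi_k$ vanishes outside the support of $\mathbf A+\mathbf I$. In round $k$, every node broadcasts its entry of $\mathbf z_k=\mathbf S^k\mathbf z_0$. Each node outputs a linear combination of the values it has held or heard.

Let $\mathcal F_K$ be the vector space of the filters (1). The *universal order* $K_N$ is the least $K$ for which $\mathcal F_K=\mathbb R^{N\times N}$.

For a set of sensor nodes with coordinate projection $\mathbf P$, the observation matrix is defined by $\mathbf O\mathbf z_0=(\mathbf P\mathbf S^k\mathbf z_0)_{k<K}$. For an arbitrary sequence $\mathbf z=(\mathbf z_0,\dots,\mathbf z_{K-1})$, the residual matrix is defined by

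$$\mathbf L\mathbf z=\big((\mathbf z_{k+1}-\mathbf S\mathbf z_k)_{k<K-1},\ (\mathbf P\mathbf z_k)_{k<K}\big). \tag{2}$$

The kernels of $\mathbf O$ and $\mathbf L$ have the same dimension.

Write $\mathbf O_i$ and $\mathbf L_i$ when the sensors are node $i$ and its neighbours. The rows of (1) can be chosen independently, and row $i$ ranges over the row space of $\mathbf O_i$. Hence

$$\dim\mathcal F_K=\sum_{i=1}^N\operatorname{rank}\mathbf O_i. \tag{3}$$

A diffusion that vanishes at $i$ and its neighbours is the same thing as a diffusion on the graph without $i$ that vanishes at those neighbours. Thus $\ker\mathbf O_i$ can be computed after deleting $i$. In particular,

$$\operatorname{rank}\mathbf O_i\le 1+K\deg(i). \tag{4}$$

## IV. Random Graph Models and Graphon Cuts

### A. Kernel-Based Models

A graphon is a symmetric measurable function $\mathcal W:[0,1]^2\to[0,1]$.

**Definition 1.** A graphon is *admissible* if both of the following hold.

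- There is a partition of $[0,1]$ into finitely many intervals of positive length such that $\mathcal W$ is uniformly continuous on each product of intervals. We regard the intervals as disjoint closed sets, so that $\mathcal W$ extends to a continuous function on a compact space.
- For every $x$ in this space, $\mathcal W(x,y)<1$ for almost every $y$.

This includes all stochastic block models with probabilities below $1$. Put

$$d(x)=\int_0^1\mathcal W(x,y)\,dy,\qquad d_{\min}=\min_x d(x),\qquad \sigma=\mathcal W(1-\mathcal W).$$

Give the nodes independent uniform *types* $\xi_j=(x_j,t_j)\in\Omega=[0,1]^2$. Join distinct nodes $i,j$ independently with probability $\mathcal W(\xi_i,\xi_j):=\mathcal W(x_i,x_j)$. For measurable $\mathcal C\subset\Omega$, let $|\mathcal C|$ be its measure and $[\mathcal C]$ the set of nodes with type in $\mathcal C$. Inclusions between subsets of $\Omega$ are understood up to null sets.

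Sensor sets have the form $[\mathcal B]$. The second coordinate lets us treat neighbourhoods in this way. Conditional on $x_i=x$, the graph without $i$, together with the neighbours of $i$, is distributed as a sample on $N-1$ nodes together with $[\mathcal B_x]$, where

$$\mathcal B_x=\{(y,t):t<\mathcal W(x,y)\},\qquad |\mathcal B_x|=d(x). \tag{5}$$

### B. Cuts, Margin, and Deficiency

For $\kappa\ge0$, define

$$\Gamma_\kappa(\mathcal C)=\big\{\eta\in\Omega:\ |\{\xi\in\mathcal C:\sigma(\xi,\eta)>\kappa\}|>0\big\},\qquad \Gamma=\Gamma_0.$$

**Definition 2.** Fix $\mathcal B$ and $K$. A *cut* is a sequence of measurable sets $\mathcal C_0,\dots,\mathcal C_{K-1}\subset\Omega$. Its value is

$$m_\kappa=\sum_{k=1}^{K-1}\big|\Gamma_\kappa(\mathcal C_{k-1})\setminus(\mathcal C_k\setminus\mathcal B)\big|-|\mathcal C_0\setminus\mathcal B|. \tag{6}$$

The *deficiency* and the *margins* are

$$\Delta_K(\mathcal B)=\sup_{\text{cuts}}(-m_0),\qquad \mu_K(\mathcal B)=\lim_{\kappa\downarrow0}\ \inf_{|\mathcal C_0|>0}m_\kappa,\qquad \mu_K(\mathcal W)=\inf_x\mu_K(\mathcal B_x).$$

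A cut describes an attempt to hide a signal from the sensors by keeping it on $\mathcal C_k\setminus\mathcal B$ at time $k$. The sum in (6) counts the equations that this imposes. The last term counts the unknowns.

The value $m_\kappa$ increases as $\kappa$ decreases, so the limit exists. Replacing each $\mathcal C_k$ by $\mathcal C_k\setminus\mathcal B$ cannot increase the value. The deficiency can therefore be computed from cuts that avoid $\mathcal B$. Finally, (6) gives

$$|\mu_K(\mathcal B)-\mu_K(\mathcal B')|\le K\,|\mathcal B\triangle\mathcal B'|. \tag{7}$$

## V. The Fluctuation Operator

In this section $\mathcal W$ may be any symmetric measurable function $\Omega^2\to[0,1]$. Subsections A and B apply to any symmetric measurable $\sigma:\Omega^2\to[0,1]$.

### A. The Path Space

Let $\mathcal H$ be the complex Hilbert space

$$\mathcal H=\bigoplus_{n\ge0}L^2\Big(\Omega^{n+1},\ \prod_{j=1}^n\sigma(\xi_{j-1},\xi_j)\,d\xi_0\cdots d\xi_n\Big).$$

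Write $z^0$ for the component of $z$ at level $n=0$, and $1$ for the constant function at that level. Define

$$(\ell z)(\xi_0,\dots,\xi_n)=z(\xi_1,\dots,\xi_n),\qquad (\ell z)^0=0.$$

This is a contraction, with adjoint

$$(\ell^*z)(\xi_0,\dots,\xi_n)=\int\sigma(\eta,\xi_0)\,z(\eta,\xi_0,\dots,\xi_n)\,d\eta.$$

The *fluctuation operator* is $s=\ell+\ell^*$. A function $f\in L^\infty(\Omega)$ acts by multiplication by $f(\xi_0)$. Let $\mathfrak M$ be the von Neumann algebra generated by $s$ and these functions, and put $\tau(a)=\langle a1,1\rangle$.

Suppose $\sqrt N\,\mathbf Z$ is symmetric with zero diagonal. Suppose also that, given the types, its upper entries are independent, centred and bounded by $1$, with variances $\sigma(\xi_i,\xi_j)$. With $\mathbf D_f=\operatorname{diag}(f(\xi_j))$, we have

$$\frac1N\,\mathbb E\operatorname{tr}(\mathbf D_{f_0}\mathbf Z\mathbf D_{f_1}\cdots\mathbf Z\mathbf D_{f_n})\longrightarrow\tau(f_0sf_1\cdots sf_n). \tag{8}$$

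This is Wigner's moment calculation (compare [13]). Expand the trace over closed walks. A walk that uses some edge exactly once has mean zero. Walks on fewer than $n/2+1$ nodes contribute $o(1)$ in total. The remaining walks traverse a rooted plane tree, using each edge twice. Each tree contributes the integral of the product of $\sigma$ over its edges and of the $f_j$ along the walk. Expanding $s=\ell+\ell^*$ on the right gives the same sum. In particular, $\tau$ is a trace.

We also need operators that act at the other end of a path. For bounded measurable $\varphi$, let

$$(r_\varphi z)(\xi_0,\dots,\xi_n)=\varphi(\xi_{n-1},\xi_n)\,z(\xi_0,\dots,\xi_{n-1}),\qquad (r_\varphi z)^0=0.$$

This operator commutes with $\ell$ and with multiplication by $f(\xi_0)$. Direct substitution shows that $(sr_\varphi-r_\varphi s)z$ lies at level zero, where it equals

$$\eta\longmapsto\int\sigma(\xi,\eta)\varphi(\xi,\eta)z^0(\xi)\,d\xi. \tag{9}$$

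For $\varphi=1$ this commutator is self-adjoint, so $s$ commutes with $r_1+r_1^*$.

Let $\mathfrak R$ be the $*$-algebra generated by $r_1+r_1^*$ and by multiplications by bounded functions of the last coordinate. It commutes with $\mathfrak M$. Induction on the level shows that $\mathfrak R1$ is dense in $\mathcal H$. Hence $\tau$ is faithful.

A subspace of $\mathcal H^m$ whose projection is a matrix over $\mathfrak M$ therefore has a von Neumann dimension, namely $\operatorname{tr}\otimes\tau$ of that projection. Kernels and closed ranges of matrices over $\mathfrak M$ are such subspaces. They are $\mathfrak R$-invariant, and they obey the rank-nullity formula by polar decomposition.

For a measurable field of subspaces $Z(\xi)\subset\mathbb C^m$, let $\mathcal H(Z)$ consist of the elements of $\mathcal H^m$ that take values in $Z(\xi_0)$. Let $\Pi_Z$ be the projection onto it. Its dimension is $\int\dim Z(\xi)\,d\xi$.

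The *support* of a closed $\mathfrak R$-invariant subspace $\mathcal Z\subset\mathcal H^m$ is the field $Z(\xi)$ spanned by the vectors $z^0(\xi)$, where $z$ runs through a countable dense subset of $\mathcal Z$. We have

$$\mathcal Z\subset\mathcal H(Z). \tag{10}$$

Indeed, take $z\in\mathcal Z$ and put $z'=z-\Pi_Zz$. Then $(wz')^0=(I-\Pi_Z)(wz)^0=0$ for every $w\in\mathfrak R$. Each coordinate of $z'$ is thus orthogonal to $\mathfrak R1$, and so it vanishes.

### B. Unobservable Signals in the Limit

**Proposition 1.** *The space of sequences $z\in\mathcal H^K$ with $z_k=sz_{k-1}$ for $1\le k<K$ and $1_{\mathcal B}z_k=0$ for $0\le k<K$ has dimension $\Delta_K(\mathcal B)$.*

*Proof.* Index $\mathbb C^K$ by $0,\dots,K-1$ and $\mathbb C^{K-1}$ by $1,\dots,K-1$. Define $E,F:\mathbb C^K\to\mathbb C^{K-1}$ by $(Eg)_k=g_k$ and $(Fg)_k=g_{k-1}$. Let $U_0(\xi)$ be $0$ on $\mathcal B$ and $\mathbb C^K$ elsewhere. The space in question is the kernel of $X=E-sF$ on $\mathcal H(U_0)$. Call its dimension $\nu$.

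For a cut avoiding $\mathcal B$, the operator $X$ maps sequences supported on $(\mathcal C_k)_{k\ge0}$ to sequences supported on $(\mathcal C_k\cup\Gamma(\mathcal C_{k-1}))_{k\ge1}$. Rank-nullity gives $\nu\ge-m_0$. Hence $\nu\ge\Delta_K(\mathcal B)$.

For the converse, let $\mathcal Y$ be the orthogonal complement of $X\mathcal H(U_0)$. Let $Y$ be its support and put $V(\xi)=Y(\xi)^\perp$. Define

$$G(\xi)=\big\{g\in U_0(\xi):\ Eg\in V(\xi),\ \ Fg\in V(\eta)\text{ for a.e. }\eta\text{ with }\sigma(\xi,\eta)>0\big\}.$$

This field is measurable, since it is the null space in $U_0(\xi)$ of the quadratic form

$$\|\Pi_Y(\xi)Eg\|^2+\int\sigma(\xi,\eta)\|\Pi_Y(\eta)Fg\|^2\,d\eta.$$

The formulas for $\ell$ and $\ell^*$ show that $\Pi_YX$ vanishes on $\mathcal H(G)$. Let $U$ be the orthogonal complement of $G$ in $U_0$, and consider

$$T=\Pi_YX:\ \mathcal H(U)\to\mathcal H(Y).$$

By (10), the orthogonal complement of the range of $T$ in $\mathcal H(Y)$ is $\mathcal Y$.

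We claim that $T$ is injective. Take $z\in\ker T$ and $y\in\mathcal Y$. Since $r_\varphi z\in\mathcal H(U_0)$, we have $\langle Xr_\varphi z,y\rangle=0$. Since $y=\Pi_Yy$, we also have $\langle r_\varphi Xz,y\rangle=\langle r_\varphi Tz,y\rangle=0$. Subtracting and using (9) gives

$$\iint\sigma(\xi,\eta)\varphi(\xi,\eta)\,\langle Fz^0(\xi),y^0(\eta)\rangle\,d\xi\,d\eta=0$$

for every $\varphi$.

Thus the support $Z$ of $\ker T$ satisfies $FZ(\xi)\subset V(\eta)$ for almost every pair with $\sigma(\xi,\eta)>0$. By (10), $\Pi_YsFz=0$ for all $z\in\ker T$. It follows that $\Pi_YEz=0$ as well, so $EZ(\xi)\subset V(\xi)$. Hence $Z\subset G\cap U=0$, and (10) proves the claim.

Consequently $\dim\mathcal Y=\int(\dim Y-\dim U)$. Rank-nullity for $X$ now gives

$$\nu=\int\dim U_0-(K-1)+\dim\mathcal Y=\int(\dim G-\dim V). \tag{11}$$

Call $k$ a *pivot* of a subspace if it is the first nonzero position of some vector in that subspace. The number of pivots equals the dimension. Let $\mathcal C_k$ be the set of $\xi$ for which $k$ is a pivot of $G(\xi)$. These sets form a cut avoiding $\mathcal B$.

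For $1\le k<K$, the definition of $G$ shows that $k$ is a pivot of $V$ almost everywhere on $\mathcal C_k\cup\Gamma(\mathcal C_{k-1})$. By (11),

$$\nu\le\sum_{k=0}^{K-1}|\mathcal C_k|-\sum_{k=1}^{K-1}|\mathcal C_k\cup\Gamma(\mathcal C_{k-1})|=-m_0\le\Delta_K(\mathcal B).\qquad\square$$

Let $L$ be the operator (2) with $s$ and $1_{\mathcal B}$ in place of $\mathbf S$ and $\mathbf P$. Let $\pi$ be the spectral measure of $L^*L$ under $\operatorname{tr}\otimes\tau$. Proposition 1 says that $\pi(\{0\})=\Delta_K(\mathcal B)$.

Now replace $\sigma$ by $\sigma1_{\{\sigma>\kappa\}}$. The resulting measure has an atom $\Delta^\kappa=\sup(-m_\kappa)\ge\Delta_K(\mathcal B)$ at zero. These measures have uniformly bounded supports, and their moments tend to those of $\pi$ as $\kappa\downarrow0$. The portmanteau theorem gives $\limsup\Delta^\kappa\le\pi(\{0\})$. Cuts with $|\mathcal C_0|=0$ have nonnegative value, so

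$$\Delta_K(\mathcal B)=\lim_{\kappa\downarrow0}\Delta^\kappa=\max\{0,-\mu_K(\mathcal B)\}. \tag{12}$$

### C. From Infinite to Finite Dimensions

**Proposition 2.** *For every $\delta>0$ there is $\gamma>0$ such that, with overwhelming probability, the matrix $\mathbf L$ with sensors $[\mathcal B]$ has at most $(\Delta_K(\mathcal B)+\delta)N$ singular values in $[0,\gamma]$.*

*Proof.* Write $n_\gamma(\mathbf L)$ for the number of these singular values. Put $\mathbf M=\mathbb E[\mathbf S\mid\text{types}]$ and $\mathbf Z=\mathbf S-\mathbf M$. Let $\mathbf L_Z$ be (2) with $\mathbf Z$ in place of $\mathbf S$. By (8), the method of moments and the portmanteau theorem,

$$\limsup_N\frac1N\,\mathbb E\,n_{2\gamma}(\mathbf L_Z)\le\pi([0,4\gamma^2]).$$

Choose $\gamma$ so that the right side is below $\Delta_K(\mathcal B)+\delta/2$.

Approximate $\mathcal W$ within $\varepsilon$ in $L^2$ by a step function with values in $[0,1]$. This gives a matrix $\mathbf M'$ of bounded rank with $\mathbb E\|\mathbf M-\mathbf M'\|_F^2\le\varepsilon^2N+1$. Since $\varepsilon$ is arbitrary, the expected number of singular values of $\mathbf M$ above $\gamma$ is $o(N)$.

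Hence $\mathbf L-\mathbf L_Z$ is the sum of a matrix of norm at most $\gamma$ and a matrix of expected rank $o(N)$. It follows that $\mathbb E\,n_\gamma(\mathbf L)\le\mathbb E\,n_{2\gamma}(\mathbf L_Z)+o(N)$.

Generate the graph from $N$ independent variables. The $j$-th consists of $\xi_j$ and the uniform numbers that decide the edges from $j$ to earlier nodes. Changing one variable changes $\mathbf L$ by a matrix of rank at most $3K$, and so changes $n_\gamma(\mathbf L)$ by at most $3K$. The bounded differences inequality [16] completes the proof. $\square$

## VI. From Almost All Signals to Every Signal

Even when the deficiency is zero, Proposition 2 leaves up to $\delta N$ dimensions uncontrolled. We remove them in stages.

At each stage we set aside the edges of a few sensors. The rest of the graph confines a nearly unobservable diffusion to a small subspace, which is independent of the reserved edges. Those edges then determine the signal on the nodes next to the sensors. These nodes serve as sensors in the next stage, whose horizon is one step shorter.

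### A. Reserved Edges

**Proposition 3.** *Given $\alpha,\kappa\in(0,1)$, there are $\delta_0,c>0$ with the following property for all large $N$. Let $\mathbf G$ have between $\alpha N$ and $N$ rows and independent Bernoulli entries. Suppose that the entries in a set $J$ of columns have variance at least $\kappa$. Let $\mathcal U,\mathcal Y$ be fixed subspaces with $\dim\mathcal U+\dim\mathcal Y\le\delta_0N$. With probability at least $1-e^{-cN}$,*

$$\|\mathbf G\mathbf f-\mathbf y\|\ge c\sqrt N\,\|\mathbf f|_J\|\qquad\text{for all }\mathbf f\in\mathcal U,\ \mathbf y\in\mathcal Y.$$

*Proof.* Normalize so that $\|\mathbf f|_J\|=1$. Let $\mathbf g$ be a row and $\mathbf g'$ an independent copy of it. The sum $\sum_{j\in J}(g_j-g'_j)f_j$ has second moment at least $2\kappa$ and fourth moment at most $3$. By the Paley–Zygmund inequality, its modulus is at least $\sqrt\kappa$ with probability at least $\kappa^2/3$.

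The sum over the other columns is independent and symmetric. Hence $|(\mathbf g-\mathbf g')\mathbf f|\ge\sqrt\kappa$ with probability at least $\kappa^2/6$. For every real $y$, it follows that

$$\Pr\big(|\mathbf g\mathbf f-y|\ge\sqrt\kappa/2\big)\ge q:=\kappa^2/12.$$

Let $T(\mathbf f,\mathbf y)$ count the coordinates of $\mathbf G\mathbf f-\mathbf y$ with modulus at least $\sqrt\kappa/2$. Then $\mathbb ET\ge q\alpha N$.

For fixed $\mathbf G$, the set of counted coordinates is determined by the position of $(\mathbf f,\mathbf y)$ relative to at most $2N$ hyperplanes. The number of possible sets is therefore at most

$$\sum_{j\le\delta_0N}2^j\binom{2N}{j}\le(4e/\delta_0)^{\delta_0N}.$$

Symmetrization and the maximal inequality for finitely many Rademacher sums [16] give

$$\mathbb E\sup_{\mathbf f,\mathbf y}(\mathbb ET-T)\le2N\sqrt{2\delta_0\log(4e/\delta_0)}.$$

For small $\delta_0$ this is at most $q\alpha N/4$. Changing one row changes the supremum by at most $1$. By bounded differences, $T\ge q\alpha N/2$ for all normalized pairs, with probability at least $1-e^{-cN}$. This implies the stated bound. $\square$

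### B. Advancing the Sensors

Fix $\kappa>0$ and a finite partition of $\Omega$, up to a null set, into *cells* of positive measure. Call two cells *linked* if $\sigma\ge\kappa$ throughout their product. For a union of cells $\mathcal C$, let $\Gamma^*(\mathcal C)$ be the union of the cells linked to a cell of $\mathcal C$.

Call $(\mathcal B,K)$ *certified* if $\mathcal B$ is a union of cells and

$$\sum_{k=1}^{K-1}|\Gamma^*(\mathcal C_{k-1})\setminus\mathcal C_k|>|\mathcal C_0| \tag{13}$$

for all unions of cells $\mathcal C_0,\dots,\mathcal C_{K-1}\subset\Omega\setminus\mathcal B$ with $\mathcal C_0\ne\emptyset$. For $K=1$, this forces $\mathcal B=\Omega$.

**Proposition 4.** *Let $(\mathcal B,K)$ be certified, with $K\ge2$, and put $\mathcal B^+=\mathcal B\cup\Gamma^*(\mathcal B)$. Then $(\mathcal B^+,K-1)$ is certified. Moreover, with overwhelming probability, the residual matrix $\mathbf L$ of $([\mathcal B],K)$ satisfies*

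$$\|\mathbf z_k|_{[\mathcal B^+]}\|\le C\|\mathbf L\mathbf z\|\qquad\text{for all }\mathbf z\text{ and all }k\le K-2. \tag{14}$$

*Proof.* Suppose that $\mathcal C_0,\dots,\mathcal C_{K-2}$ avoid $\mathcal B^+$. Then $\Gamma^*(\mathcal C_{K-2})$ avoids $\mathcal B$. Appending $\mathcal C_{K-1}=\Omega\setminus\mathcal B$ adds a zero term to (13). This proves the first statement. For (14), we may assume $\mathcal B\ne\Omega$.

*Step 1: reserving edges.* There are finitely many inequalities (13), so they all hold with a common gap $g>0$. Choose $\mathcal R\subset\mathcal B$ with $K|\mathcal R|<g$, meeting every cell of $\mathcal B$ in measure at least some $2\alpha>0$. Take $\delta_0$ from Proposition 3, and set $\delta=\delta_0/(K+1)$.

Let $\mathbf Q$ project onto the nodes outside $[\mathcal R]$. Then $\mathbf S'=\mathbf Q\mathbf S\mathbf Q$ is the shift of a sample from the kernel that equals $\mathcal W$ on $(\Omega\setminus\mathcal R)^2$ and is zero elsewhere.

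For this kernel, $\Delta_K(\mathcal B)=0$. To see this, take a cut avoiding $\mathcal B$ with $|\mathcal C_0|>0$. Let $\bar{\mathcal C}_k$ be the union of the cells that meet $\mathcal C_k$ in positive measure. The neighbourhood of $\mathcal C_k$ for the new kernel contains $\Gamma^*(\bar{\mathcal C}_k)\setminus\mathcal R$. The cut therefore has value at least $g-K|\mathcal R|>0$.

Let $\mathbf L'$ be (2) with shift $\mathbf S'$, and let $\mathbf M=\mathbb E[\mathbf S\mid\text{types}]$. The following hold with overwhelming probability:

- $\mathbf L'$ has at most $\delta N$ singular values in $[0,\gamma]$, by Proposition 2.
- Every cell of $\mathcal B$ contains at least $\alpha N$ nodes of $[\mathcal R]$, by Hoeffding's inequality.
- $\|\mathbf S-\mathbf M\|\le C$, by the standard norm bound for symmetric matrices with independent bounded centred entries [17, Sec. 4.4].

The first two events depend only on the types and $\mathbf S'$.

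*Step 2: confining the signal.* Let $\mathbf M_1$ be the part of $\mathbf M$ with singular values above $\delta^{-1/2}$, and let $\mathcal Y$ be its range. Since $\|\mathbf M\|_F^2\le N$, we have $\dim\mathcal Y\le\delta N$. We also have $\|\mathbf S-\mathbf M_1\|\le C$.

Take any $\mathbf z$ and put $\epsilon=\|\mathbf L\mathbf z\|$. Then

$$\mathbf z_{k+1}-\mathbf S'\mathbf z_k=(\mathbf I-\mathbf Q)\mathbf z_{k+1}+\mathbf Q(\mathbf z_{k+1}-\mathbf S\mathbf z_k)+\mathbf Q\mathbf S(\mathbf I-\mathbf Q)\mathbf z_k.$$

Because $\mathcal R\subset\mathcal B$, the first two terms each have norm at most $\epsilon$. The third is within $C\epsilon$ of $\mathbf Q\mathcal Y$. Thus $\mathbf L'\mathbf z$ is within $C\epsilon$ of the subspace $\mathcal Y'=(\mathbf Q\mathcal Y)^{K-1}\times\{0\}$.

Write $\mathbf z=\boldsymbol\Pi\mathbf z+\mathbf T\mathbf L'\mathbf z$. Here $\boldsymbol\Pi$ projects onto the right singular vectors of $\mathbf L'$ with singular values at most $\gamma$. The matrix $\mathbf T$ is the truncated pseudoinverse, of norm at most $1/\gamma$. It follows that $\mathbf z$ is within $C\epsilon$ of

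$$\mathcal U=\operatorname{range}\boldsymbol\Pi+\mathbf T\mathcal Y',\qquad \dim\mathcal U\le K\delta N.$$

Let $\mathcal U_k$ consist of the $k$-th components of elements of $\mathcal U$, with their entries on $[\mathcal B]$ set to zero. Since $\|\mathbf z_k|_{[\mathcal B]}\|\le\epsilon$, some $\mathbf f\in\mathcal U_k$ satisfies

$$\|\mathbf z_k-\mathbf f\|\le C\epsilon. \tag{15}$$

The spaces $\mathcal U_k$ and $\mathcal Y$ depend only on the types and $\mathbf S'$.

*Step 3: using the reserved edges.* Let $\mathcal J$ be a cell of $\mathcal B^+\setminus\mathcal B$, and let $\mathcal I\subset\mathcal B$ be a cell linked to it. For $k\le K-2$,

$$\mathbf S\mathbf f=\mathbf z_{k+1}-(\mathbf z_{k+1}-\mathbf S\mathbf z_k)-(\mathbf S-\mathbf M_1)(\mathbf z_k-\mathbf f)-\mathbf M_1(\mathbf z_k-\mathbf f).$$

On the rows $[\mathcal R\cap\mathcal I]$, the vector $\mathbf S\mathbf f$ is therefore within $C\epsilon$ of the restriction of $\mathcal Y$.

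Conditional on the types and $\mathbf S'$, the submatrix of $\mathbf A$ with these rows and with columns $[\Omega\setminus\mathcal B]$ has independent Bernoulli entries. Their variances are at least $\kappa$ on the columns $[\mathcal J]$. Proposition 3 applies to all of $\mathcal U_k$ at once. It gives $\|\mathbf f|_{[\mathcal J]}\|\le C\epsilon$ for every $\mathbf z$, with overwhelming probability.

Combining this with (15), and taking a union bound over $k$ and $\mathcal J$, proves (14). $\square$

### C. The Sampling Theorem

**Theorem 1.** *Let $\mathcal W$ be admissible. Fix a measurable $\mathcal B\subset\Omega$ and a horizon $K$, and take $[\mathcal B]$ as the sensors.*

*(a) In probability, $N^{-1}\dim\ker\mathbf O\to\Delta_K(\mathcal B)=\max\{0,-\mu_K(\mathcal B)\}$.*

*(b) If $\mu_K(\mathcal B)>0$, there is $C$ such that, with overwhelming probability,*

$$\|\mathbf z_0\|\le C\|\mathbf L\mathbf z\|\qquad\text{for all }\mathbf z\in(\mathbb R^N)^K. \tag{16}$$

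*In particular, the least singular value of $\mathbf O$ is then at least $1/C$.*

*Proof.* (a) Proposition 2 gives the upper bound. For the lower bound, take a cut avoiding $\mathcal B$. Since $\mathcal W<1$ almost everywhere, almost surely every neighbour of $[\mathcal C_k]$ lies in $[\Gamma(\mathcal C_k)]$.

Let $\mathbf z_0$ be supported on $[\mathcal C_0]$. For $1\le k<K$, require $\mathbf S^k\mathbf z_0$ to vanish on $[\Gamma(\mathcal C_{k-1})\setminus\mathcal C_k]$. By induction, $\mathbf S^k\mathbf z_0$ is supported on $[\mathcal C_k]$, so $\mathbf O\mathbf z_0=0$. Counting unknowns and equations gives $\dim\ker\mathbf O\ge(-m_0-o(1))N$ in probability. Now take the supremum over cuts and use (12).

(b) Choose $\kappa>0$ such that $m_{2\kappa}>0$ for all cuts with $|\mathcal C_0|>0$. Split $[0,1]$ into finitely many intervals on whose products $\sigma$ oscillates by less than $\kappa$. For each interval $I$, take as cells the parts of $I\times[0,1]$ inside and outside $\mathcal B$, and discard null cells.

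Every union of cells satisfies $\Gamma_{2\kappa}(\mathcal C)\subset\Gamma^*(\mathcal C)$. Hence $(\mathcal B,K)$ is certified.

We prove (16) for all certified pairs by induction on $K$. For $K=1$, all nodes are sensors almost surely. For $K\ge2$, let $\mathbf L^+$ be the residual matrix of $([\mathcal B^+],K-1)$. The induction hypothesis and Proposition 4 give, with overwhelming probability,

$$\|\mathbf z_0\|\le C\|\mathbf L^+(\mathbf z_0,\dots,\mathbf z_{K-2})\|\le C'\|\mathbf L\mathbf z\|.\qquad\square$$

## VII. Edge-Varying Filter Design

### A. Reachability

**Theorem 2.** *Let $\mathcal W$ be admissible and let $K$ be fixed.*

*(a) In probability,*

$$\frac{\dim\mathcal F_K}{N^2}\longrightarrow1-\int_0^1\Delta_K(\mathcal B_x)\,dx.$$

*This limit is less than $1$ if and only if $\mu_K(\mathcal W)<0$.*

*(b) If $\mu_K(\mathcal W)>0$, there is $C=C(\mathcal W,K)$ such that the following holds with overwhelming probability. Every $\mathbf D\in\mathbb R^{N\times N}$ equals a filter (1) of order $K$. Writing $\mathbf d_i$ and $\boldsymbol\phi_{k,i}$ for the $i$-th rows of $\mathbf D$ and $\boldsymbol\Phi_k$, this filter satisfies*

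$$\sum_k\|\boldsymbol\phi_{k,i}\|^2\le C^2\|\mathbf d_i\|^2\qquad\text{for every }i.$$

*If the shifts are perturbed to $\mathbf z_{k+1}=\mathbf S\mathbf z_k+\mathbf w_k$, its output at node $i$ changes by at most $C\|\mathbf d_i\|\big(\sum_k\|\mathbf w_k\|^2\big)^{1/2}$.*

*Proof.* (a) Condition on $x_i$ and delete node $i$. By (5), Theorem 1(a) and dominated convergence,

$$\mathbb E\,\big|N^{-1}\dim\ker\mathbf O_i-\Delta_K(\mathcal B_{x_i})\big|\to0.$$

The limit follows from (3) and the law of large numbers. By (7), $\mu_K(\mathcal B_x)$ is continuous in $x$ on each interval of Definition 1. Together with (12), this proves the last statement.

(b) Choose $\varepsilon>0$ with $K\varepsilon<\mu_K(\mathcal W)$. Split $[0,1]$ into finitely many intervals $I$, with points $x_I\in I$, such that $|\mathcal W(x,y)-\mathcal W(x_I,y)|\le\varepsilon$ for all $x\in I$ and all $y$. The set

$$\mathcal B^I=\{(y,t):t<\mathcal W(x_I,y)-\varepsilon\}$$

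lies in $\mathcal B_x$ for every $x\in I$. It has positive margin by (7).

Apply Theorem 1(b) to these finitely many sets. Adding sensors only increases the right side of (16). A union bound therefore gives (16) simultaneously for all $i$, on the graph without $i$ and with the neighbours of $i$ as sensors.

The change of scaling from $\sqrt{N-1}$ to $\sqrt N$ is absorbed by multiplying $\mathbf z_k$ by $(N/(N-1))^{k/2}$. Restoring node $i$ changes the $k$-th shift residual on the other nodes by at most $|[\mathbf z_k]_i|$, because the columns of $\mathbf S$ have norm at most $1$. This entry is itself part of $\mathbf L_i\mathbf z$. Hence $\|\mathbf z_0\|\le C\|\mathbf L_i\mathbf z\|$ for all $i$ and all $\mathbf z$.

The functional $\mathbf L_i\mathbf z\mapsto\mathbf d_i\mathbf z_0$ is thus well defined, with norm at most $C\|\mathbf d_i\|$. Representing it by a vector in the range of $\mathbf L_i$ gives

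$$\mathbf d_i\mathbf z_0=\sum_{k=0}^{K-1}\boldsymbol\phi_{k,i}\mathbf z_k+\sum_{k=0}^{K-2}\boldsymbol\psi_{k,i}(\mathbf z_{k+1}-\mathbf S\mathbf z_k)\qquad\text{for all }\mathbf z. \tag{17}$$

Each $\boldsymbol\phi_{k,i}$ is supported on $i$ and its neighbours. The joint norm of all the $\boldsymbol\phi_{k,i}$ and $\boldsymbol\psi_{k,i}$ is at most $C\|\mathbf d_i\|$. All three claims follow from (17). $\square$

**Remark 1.** The design is a least squares problem. The coefficients in (17) form the minimum-norm solution of $\mathbf L_i^T\mathbf u=(\mathbf d_i,0,\dots,0)^T$.

### B. Comparison with Other Schemes

In a *broadcast scheme*, each node sends one real number to all its neighbours in each round. That number is a continuous function of the node's input and of everything the node heard in earlier rounds. The functions may depend on the node, the round and the whole graph.

Let $T_N$ be the least number of rounds in which some broadcast scheme lets every node determine the entire input. This is what is needed to serve every target $\mathbf D$ with messages that do not depend on $\mathbf D$. Diffusion is such a scheme, so $T_N\le K_N$.

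We say that $\mathcal W$ has *no independent set* if there is no $I\subset[0,1]$ of positive measure with $\mathcal W=0$ almost everywhere on $I\times I$. For admissible $\mathcal W$, this holds if $\mathcal W(x,x)>0$ almost everywhere. It implies $\mathcal C\subset\Gamma(\mathcal C)$, because $\mathcal W$ vanishes almost everywhere on the square of $\mathcal C\setminus\Gamma(\mathcal C)$.

We say that $\mathcal W$ is *connected* if there is no $I$ with $0<|I|<1$ and $\mathcal W=0$ almost everywhere on $I\times I^c$.

**Proposition 5.** *Let $\mathcal W$ be admissible with no independent set. If $\mu_K(\mathcal W)<0$, then $T_N>K$ with probability tending to one.*

*Proof.* Take $x_0$ with $\mu_K(\mathcal B_{x_0})<0$. For small $\varepsilon$, the set $\mathcal B=\{(y,t):t<\mathcal W(x_0,y)+\varepsilon\}$ has negative margin by (7). It contains $\mathcal B_x$ for all $x$ in an interval $I$. By (12), some cut avoiding $\mathcal B$ has $m_0<0$.

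We first make this cut increasing. Put

$$u(\xi)=\#\{k:\xi\in\mathcal C_k\},\qquad v(\xi)=\#\{1\le k<K:\xi\in\mathcal C_k\cup\Gamma(\mathcal C_{k-1})\}.$$

Then $m_0=\int(v-u)$. Let $u'(\xi)$ be the largest $j\ge1$ with $\xi\in\Gamma(\{u\ge j\})$, or zero if there is none.

There are finitely many patterns of membership in the sets $\mathcal C_k$. Hence $\xi$ belongs to at least $u'(\xi)$ of the sets $\Gamma(\mathcal C_k)$, which gives $v\ge u'-1$.

We also have $v\ge\min(u,K-1)$ almost everywhere. Indeed, $\mathcal C_{k-1}\subset\Gamma(\mathcal C_{k-1})$, and any $u$ vertices of a path on $K$ vertices touch at least $\min(u,K-1)$ edges.

The increasing cut $\mathcal C_k^*=\{u\ge K-k\}$ has the same function $u$. Its function $v$ equals $\max\{\min(u,K-1),u'-1\}$. Its value is therefore negative too, and we may assume $\mathcal C_0\subset\dots\subset\mathcal C_{K-1}$.

For a node $i$ with $x_i\in I$, describe the other nodes as in (5), so that the neighbours of $i$ lie in $[\mathcal B]$. Put $J_k=[\Gamma(\mathcal C_{k-1})\setminus\mathcal C_k]$. By Hoeffding's inequality and a union bound, with probability tending to one there is such a node for which

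$$\sum_{k=1}^{K-1}\#J_k<\#[\mathcal C_0].$$

Fix any $K$-round scheme, and consider inputs supported on $[\mathcal C_0]$. Record the round-$k$ messages of $J_k$ for $1\le k<K$.

By induction on $k$, the record determines the round-$k$ message of every node outside $[\mathcal C_k]$, including $i$. Such a node has input zero, which settles $k=0$. For $k\ge1$, either the node belongs to $J_k$ or it has no neighbour in $[\mathcal C_{k-1}]$. In the second case, since the cut is increasing, everything it has heard is already determined.

The record thus determines all the data of node $i$. It is a continuous map from $\mathbb R^{[\mathcal C_0]}$ to a space of smaller dimension. By the Borsuk–Ulam theorem, two different inputs have the same record. $\square$

**Proposition 6.** *Let $\mathcal W$ be admissible and connected, with $d_{\min}>0$ and no independent set. There is $h>0$ such that, for all $K$,*

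$$\mu_{K+1}(\mathcal W)\ge h+\min\{\mu_K(\mathcal W),0\}.$$

*Proof.* Define

$$h=\lim_{\kappa\downarrow0}\ \inf_{|\mathcal C|>0}\big(|\Gamma_\kappa(\mathcal C)|-\min\{|\mathcal C|,1-d_{\min}\}\big).$$

Take a cut $\mathcal C_0,\dots,\mathcal C_K$ for $\mathcal B_x$ with $|\mathcal C_0|>0$, and put $\mathcal C_1'=\mathcal C_1\cap\Gamma_\kappa(\mathcal C_0)$. From (6),

$$m_\kappa(\mathcal C_0,\dots,\mathcal C_K)\ge|\Gamma_\kappa(\mathcal C_0)|-|\mathcal C_0\setminus\mathcal B_x|+m_\kappa(\mathcal C_1',\mathcal C_2,\dots,\mathcal C_K).$$

The last term is nonnegative if $\mathcal C_1'$ is null. This gives the stated inequality, and it remains to show that $h>0$.

For $|\mathcal C|>0$, Fubini's theorem gives

$$|\Gamma_\kappa(\mathcal C)|\ge\inf_x|\{y:\sigma(x,y)>\kappa\}|. \tag{18}$$

The measure on the right is lower semicontinuous in $x$. As $\kappa\downarrow0$, it increases to $|\{y:\mathcal W(x,y)>0\}|\ge d_{\min}$. By compactness, the infimum is at least $d_{\min}/2$ for small $\kappa$.

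Suppose $h\le0$. Choose nearly minimizing sets $\mathcal C^\kappa$ along a sequence $\kappa\downarrow0$. Pass to weak $L^2$ limits $f$ and $g$ of the indicators of $\mathcal C^\kappa$ and $\Gamma_\kappa(\mathcal C^\kappa)$. Then

$$d_{\min}/2\le\int g\le\min\Big\{\int f,\ 1-d_{\min}\Big\}.$$

The integral of $\sigma$ over $\mathcal C^\kappa\times(\Omega\setminus\Gamma_\kappa(\mathcal C^\kappa))$ is at most $\kappa$. The operator with kernel $\sigma$ is compact, so $\iint\sigma(\xi,\eta)f(\xi)(1-g(\eta))=0$.

Put $\mathcal C=\{f>0\}$. Then $\mathcal C\subset\Gamma(\mathcal C)\subset\{g=1\}$, and

$$\int f\le|\mathcal C|\le|\Gamma(\mathcal C)|\le\int g\le\int f.$$

Thus $\Gamma(\mathcal C)=\mathcal C$ and $0<|\mathcal C|<1$. Membership in $\Gamma(\mathcal C)$ depends only on the first coordinate, so this contradicts connectedness. $\square$

By Proposition 6, the number $K_*=\min\{K:\mu_K(\mathcal W)>0\}$ is finite, and $\mu_K(\mathcal W)<0$ for $K\le K_*-2$. Also $K_*\ge2$, since $\mu_1(\mathcal W)=d_{\min}-1<0$. Theorem 2(b) and Proposition 5 now give the following result.

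**Theorem 3.** *Let $\mathcal W$ be admissible and connected, with $d_{\min}>0$ and no independent set. With probability tending to one,*

$$K_*-1\le T_N\le K_N\le K_*.$$

*If $\mu_{K_*-1}(\mathcal W)\ne0$, then $T_N=K_N=K_*$ with probability tending to one.* $\square$

### C. Sparser Graphs

When the density tends to zero, the order must grow. We treat this case over $\mathbb F_2$. The argument is in the spirit of the analysis of block Wiedemann methods [18], and uses Odlyzko's subspace bound [19].

**Proposition 7.** *There is an absolute constant $C$ with the following property for large $N$. Let the edges be independent, with probabilities in $[p,1-p]$, where $0<p\le1/2$. Fix $b$ sensors and a horizon $K$ such that*

$$K\big(b-Cp^{-1}\log^2N\big)\ge N.$$

*Then $\operatorname{rank}\mathbf O=N$ with probability at least $1-N^{-3}$.*

*Proof.* It suffices to prove full rank over $\mathbb F_2$, with $\mathbf A$ as the shift. The hypothesis forces $K\ge2$.

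Let $\mathbf A_0$ be the adjacency matrix of the $n=N-b$ other nodes. Let $\mathbf a_1,\dots,\mathbf a_b\in\mathbb F_2^n$ list their edges to the sensors. An unobservable signal vanishes on the sensors and is orthogonal to every $\mathbf A_0^k\mathbf a_j$ with $k\le K-2$. We show that these vectors span $\mathbb F_2^n$. Put $q=\lceil12p^{-1}\log N\rceil$, so that $(1-p)^q\le N^{-12}$.

Suppose that $\mathbf A_0-\theta\mathbf I$ has nullity $j>q$ for some $\theta$ in the algebraic closure of $\mathbb F_2$. By symmetry, it has a nonsingular principal submatrix of size $n-j$, and the Schur complement of this submatrix vanishes. Let $J$ be the set of the other $j$ indices.

Expose all edges that are not inside $J$. For any fixed $v\in J$, the number $\theta$ is an eigenvalue of the exposed submatrix on $J^c\cup\{v\}$. So there are at most $N$ candidates for $\theta$, and each determines all the edges inside $J$. The total probability is at most

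$$\sum_{j>q}N^{j+1}(1-p)^{j(j-1)/2}\le2N^{-9}.$$

Outside this event, $\dim\ker f(\mathbf A_0)\le q\deg f$ for every nonzero polynomial $f$. Fix such an $\mathbf A_0$.

Expose the $\mathbf a_j$ one at a time. Let $\mathcal V$ be the span obtained so far, and let $m$ be its codimension. A new column $\mathbf a$ lies in a given subspace of codimension $m'$ with probability at most $(1-p)^{m'}$, because $m'$ of its coordinates would be determined by the others.

If $m\ge3q$, put $r=\min\{K-1,\lfloor m/(3q)\rfloor\}$. For nonzero $f$ of degree below $r$, the condition $f(\mathbf A_0)\mathbf a\in\mathcal V$ has codimension at least $m-rq\ge2rq$. A union bound over $f$ shows that $\dim\mathcal V$ grows by at least $r$, except with probability $2^rN^{-24r}$.

At most $n/(K-1)$ successful steps have $r=K-1$. Each other successful step removes at least a fraction $1/(6q)$ of the codimension, so there are $O(q\log N)$ of them.

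If $0<m<3q$, one of the next $\lceil q/m\rceil$ columns lies outside $\mathcal V$, except with probability $N^{-12}$. Summing over $m$, this last stage uses $O(q\log N)$ columns.

In total, $n/(K-1)+Cp^{-1}\log^2N$ columns suffice, and the hypothesis implies that $b$ is at least this large. The failure probabilities sum to less than $N^{-3}$. $\square$

**Theorem 4.** *Let $\mathcal W$ be admissible with $\mathcal W\ge w>0$. Sample the graph from $\rho_N\mathcal W$, where $\rho_N\to0$ and $\rho_N\sqrt N/\log N\to\infty$. Then $\rho_NK_N\to1/d_{\min}$ in probability.*

*Proof.* By Chernoff's inequality and the continuity of $d$, the minimum degree is $(1+o(1))N\rho_Nd_{\min}$ with probability tending to one. The lower bound follows from (4).

For the upper bound, condition on the types and on the edges at node $i$. Apply Proposition 7 to the graph without $i$, with $p=w\rho_N$ and the neighbours of $i$ as sensors. The term $p^{-1}\log^2N$ is $o(N\rho_N)$. A union bound over $i$ and (3) complete the proof. $\square$

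## VIII. Examples

### A. Graphons with Full Support

**Corollary 1.** *Let $\mathcal W$ be admissible. Suppose that, for every $x$, $\mathcal W(x,y)>0$ for almost every $y$. Then $\mu_K(\mathcal W)$ has the same sign as $Kd_{\min}-1$. Hence $K_*=\lfloor1/d_{\min}\rfloor+1$, and in probability*

$$\frac{\dim\mathcal F_K}{N^2}\to\int_0^1\min\{1,Kd(x)\}\,dx.$$

*Proof.* The compactness argument after (18) now shows that $|\Gamma_\kappa(\mathcal C)|\to1$, uniformly over sets of positive measure.

Consider a cut for $\mathcal B_x$ with $|\mathcal C_0|>0$. If none of its sets is null, each summand in (6) is at least $d(x)-o(1)$. Otherwise, the first null set gives a summand of at least $1-o(1)$. The cut with every $\mathcal C_k=\Omega$ has value tending to $Kd(x)-1$. Thus

$$\min\{Kd(x)-1,\ d(x)\}\le\mu_K(\mathcal B_x)\le Kd(x)-1.$$

Now apply (12) and Theorem 2. $\square$

For the Erdős–Rényi model with fixed $0<p<1$, this gives $K_N=\lfloor1/p\rfloor+1$ with probability tending to one. When $1/p$ is an integer, the lower bound comes from (4), because with probability tending to one some degree is below $p(N-1)$.

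The three graphons simulated in [1] give the following orders.

| Graphon | $d_{\min}$ | Universal order for large $N$ |
|---|---|---|
| $1/2$ | $1/2$ | $3$ |
| $\frac12+\frac12\sin(\frac72\pi xy)$ | $1/2$ | at most $3$; the margin at order $2$ is zero |
| $e^{-10\lvert x-y\rvert}$ | $(1-e^{-10})/10$ | $11$ |

In [1], the Erdős–Rényi model was the worst of the three for simple low-pass filters, and the exponential model was the best. For exact implementation of all operators by the filters (1), their ranking is reversed.

### B. A Bottleneck

Degrees do not determine the order in general. Take three blocks of sizes $4/9$, $1/9$ and $4/9$. Let $\mathcal W=0$ between the two outer blocks and $\mathcal W=1/2$ elsewhere. Then $d_{\min}=5/18$, so the count (4) allows $K=4$.

Take $x$ in the first block and $K=5$. Let $\mathcal C_0,\dots,\mathcal C_3$ consist of the types in the third block, and let $\mathcal C_4=\Omega$. This cut has value

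$$3\cdot\tfrac19+\tfrac1{18}-\tfrac49=-\tfrac1{18}.$$

With probability tending to one, even five rounds are therefore too few, both for the filters (1) and for every broadcast scheme.

## IX. Conclusion

On graphs drawn from an admissible graphon, the sign of a cut margin decides whether constrained edge-varying filters of a fixed order reach every linear operator. The exception is a margin of zero, which we leave undecided in general. A positive margin gives exact implementation, with row-wise coefficient and noise bounds that do not depend on the graph size. A negative margin leaves an explicit fraction of the dimensions unreachable. For connected graphons with positive minimum degree and no independent set, at most one order has zero margin. On such graphons, unweighted diffusion is within one round of the best broadcast scheme, and matches it when no margin is zero.
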